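\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}

\title{An Exact Topological Condition for Aggregation\\ on Weak Preference Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for a domain of weak preferences over finitely many alternatives to admit a unanimous, anonymous, and face-monotonic social welfare function for $m\ge2$ agents. The unanimous, face-monotonic functions form a poset, and an anonymous one exists exactly when some connected component of this poset is invariant under permutations of the agents. The proof rests on a fixed point theorem: a finite connected poset with a Taylor operation has an element fixed by all its automorphisms. From this theorem we also deduce that each component of a domain admitting such a function has an equivariantly collapsible order complex. Conversely, every finite equivariantly collapsible complex arises in this way, up to equivariant homeomorphism. Finally, we show that the single-peaked domain on $n\ge3$ alternatives admits such a function exactly when $n=3$, or $n=4$ and $m$ is odd. Thus contractibility, Fang's necessary condition, is not sufficient.
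\end{abstract}

\section{Introduction}

The topological approach to social choice, begun by \citet{Ch}, asks which spaces of preferences carry continuous, unanimous, and anonymous aggregation maps. For finite CW complexes, \citet{CH} and \citet{We} showed that such a map exists precisely when every component is contractible, whatever the number $m\ge2$ of agents. \citet{Fa} studied a finite version of this question. There the domain $P$ is a set of weak preferences, other than total indifference, ordered by refinement. Continuity is replaced by \emph{face-monotonicity}, the requirement that the social welfare function preserve this order. Fang proved that if a unanimous, anonymous, and face-monotonic $F\colon P^m\to P$ exists, then the components of the realized order complex $|\Delta(P)|$ are contractible. Two questions were left open: sufficiency, and existence on the single-peaked domain with more than three alternatives.

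The closest other results come from universal algebra. \citet{LZ05} proved that a finite poset with a Taylor operation has trivial homotopy groups. Unanimous and anonymous operations are Taylor, so this gives Fang's conclusion under a weaker hypothesis. \citet{MO} extended it to sub-Taylor operations. \citet{Me} characterized the existence of a Taylor operation, of unspecified arity, through the topology of complexes of homomorphisms. These results do not determine when an anonymous operation exists.

This paper replaces the necessary condition by an equivalence. We call a unanimous, order-preserving map $P^m\to P$ a \emph{rule}. The rules form a poset $\R_m(P)$ under the pointwise order. It is never empty, since it contains the dictatorships. A permutation $\pi\in S_m$ acts on it by
\[
(\pi F)(A_1,\dots,A_m)=F(A_{\pi(1)},\dots,A_{\pi(m)}),
\]
and the anonymous rules are the fixed points of this action.

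\medskip
\noindent\textbf{Theorem \ref{main}.}
\emph{Let $P$ be a nonempty domain of weak preferences over a finite set, not containing total indifference, and let $m\ge2$. The following are equivalent.}
\begin{enumerate}\itshape
\item[(a)] There is a unanimous, anonymous, and face-monotonic $F\colon P^m\to P$.
\item[(b)] Some connected component of $|\Delta(\R_m(P))|$ is invariant under $S_m$.
\item[(c)] Some $F\in\R_m(P)$ can be turned into $\pi F$, for every $\pi\in S_m$, by changing the outcome at one profile at a time without leaving $\R_m(P)$.
\end{enumerate}
\emph{If they hold, then $\Delta(C)$ is $G$-collapsible for every component $C$ of $P$ and every group $G$ of order automorphisms of $C$. In particular, $G$ fixes a preference in $C$, and its fixed set in $|\Delta(C)|$ is contractible.}
\medskip

In other words, a rule that is anonymous up to deformation can be replaced by an anonymous one. The last part of the theorem strengthens the known necessary condition. It excludes every connected domain invariant under a transitive group of permutations of the alternatives, and it excludes some domains whose realization is a ball. As a condition on the realization together with its group action, it is the strongest possible (Theorem~\ref{sharp}).

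An exact condition has to involve $m$. Indeed, Theorem~\ref{sp} shows that the single-peaked domain on four alternatives has an anonymous rule for odd $m$ and for no even $m$. With five or more alternatives it has none for any $m\ge2$.

The main new step is Theorem~\ref{fixed}, which produces a common fixed point for an entire group. \citet{MO} apply the Lefschetz theorem to an involution on an invariant component of a homomorphism complex, and our proof of sufficiency follows that pattern. Contractibility is not enough for larger groups, because a finite group can act on a ball without a fixed point \citep{FR}. We use instead the absorption theory of \citet{BK} to construct a retract that every automorphism preserves.

Section~\ref{s2} collects the background on preferences, collapses, and absorption. Section~\ref{s3} proves the fixed point theorem and the main theorem. Section~\ref{s4} uses cubical domains to show that equivariant collapsibility is sharp, with one construction deferred to the appendix. Section~\ref{s5} settles the single-peaked case.

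\section{Weak Preferences and Absorbing Sets}\label{s2}

In this section, we fix notation, state the results that we quote, and derive the properties of absorbing sets used later.

Let $\mathcal A$ be a finite set of alternatives. We identify the weak preference with indifference classes $I_1\succ\dots\succ I_k$ with the chain of sets
\[
\{I_1,\ I_1\cup I_2,\ \dots,\ I_1\cup\dots\cup I_{k-1}\}.
\]
Weak preferences then correspond to chains of nonempty proper subsets of $\mathcal A$, and total indifference corresponds to the empty chain. Merging two adjacent classes deletes one member of the chain, so the face order of \citet{Fa} is inclusion. A \emph{domain} is a nonempty set of nonempty chains, with this order.

All posets, complexes, and groups below are finite. The order complex $\Delta(Q)$ of a poset $Q$ has the chains of $Q$ as its simplices. We call $Q$ \emph{connected} if it is nonempty and its comparability graph is connected. The components of $Q$ correspond to those of $|\Delta(Q)|$. For $B\subseteq Q$, we write $\up B=\{x\in Q\mid x\ge b\text{ for some }b\in B\}$ and define $\down B$ dually. The stabilizer of an object $x$ in a group $G$ is denoted by $G_x$.

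\begin{defn}
A \emph{$G$-complex} is a simplicial complex $K$ with a simplicial action of $G$ in which the stabilizer of each simplex fixes all its vertices. Suppose that a nonempty simplex $\sigma$ is a proper face of exactly one simplex $\tau$. Deleting $g\sigma$ and $g\tau$ for all $g\in G$ is an \emph{elementary $G$-collapse}. We call $K$ \emph{$G$-collapsible} if a sequence of elementary $G$-collapses reduces it to one vertex.
\end{defn}

If $G$ acts on $Q$ by order automorphisms, then $\Delta(Q)$ is a $G$-complex. In an elementary $G$-collapse we have $G_\sigma=G_\tau$: one inclusion follows from the uniqueness of $\tau$, and the other from the definition of a $G$-complex.

\begin{lem}\label{fixedsets}
If $K$ is $G$-collapsible, then the fixed set $|K|^H$ is nonempty and contractible for every subgroup $H\le G$.
\end{lem}

\begin{proof}
The fixed set is the realization of the subcomplex $K^H$ of simplices fixed by $H$. The two members of a deleted pair $(g\sigma,g\tau)$ have the same stabilizer, so both or neither belong to $K^H$. The last vertex is fixed by $G$. Hence the collapse of $K$ restricts to a collapse of $K^H$ onto that vertex.
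\end{proof}

We now turn to operations. An operation $f\colon X^k\to X$ is \emph{unanimous} if $f(x,\dots,x)=x$ for all $x$. It is \emph{cyclic} if $k\ge2$ and $f(x_1,\dots,x_k)=f(x_2,\dots,x_k,x_1)$ identically. A \emph{clone} on $X$ is a set of operations that contains the projections and is closed under composition.

\begin{defn}
Let $\mathcal C$ be a clone of unanimous operations on $X$. A set $B\subseteq X$ is \emph{closed} if $f(B^k)\subseteq B$ for every $k$ and every $k$-ary $f\in\mathcal C$. A nonempty closed set $B$ is \emph{absorbing} if some $t\in\mathcal C$ of arity at least two takes a value in $B$ whenever at most one argument lies outside $B$. We call $t$ a \emph{witness} for $B$. An element $a$ is an \emph{absorbing point} if $\{a\}$ is absorbing.
\end{defn}

\begin{thm}\label{quoted}
Let $\mathcal C$ be a clone of unanimous operations on a finite nonempty set $X$.
\begin{enumerate}
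\item[(i)] If $\mathcal C$ has no cyclic operation, then there are a closed set $B$ and a surjection $q\colon B\to\{0,1\}$ with the following property. Every $k$-ary $f\in\mathcal C$ has an index $d(f)$ such that $q(f(b_1,\dots,b_k))=q(b_{d(f)})$ for all $b_1,\dots,b_k\in B$.
\item[(ii)] Suppose that $\mathcal C$ has a cyclic operation. Let $R\subsetneq X\times X$ be preserved by the operations of $\mathcal C$, applied coordinatewise. If the bipartite graph on two copies of $X$ with edge set $R$ is connected, then there is an absorbing set other than $X$.
\end{enumerate}
\end{thm}

Part (i) combines the characterization of Taylor algebras by \citet{Ta} and \citet{BJ} with the cyclic term theorem \citep[Theorem~4.1]{BK}; see also \citet{BBBKZ}. Part (ii) is a case of the Absorption Theorem \citep[Theorem~2.3]{BK}.

A \emph{rule} on a poset $Q$ is a unanimous, order-preserving operation of any arity. The rules form a clone, and closed and absorbing subsets of $Q$ are understood with respect to this clone. We call $Q$ a \emph{Taylor poset} if it has a cyclic rule. By the cyclic term theorem, this agrees with the usual definition by Taylor identities. An anonymous rule for $m\ge2$ agents is cyclic.

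Singletons and intersections of closed sets are closed. Every component $C$ of $Q$ is closed, because the image of $C^k$ under a rule is connected and contains $C$. A nonempty closed subset of a Taylor poset is again a Taylor poset.

A \emph{near-unanimity rule} is a rule of arity at least three that is a witness for every singleton. \citet{LZ97} proved that a connected poset with such a rule is dismantlable, that is, contractible as a finite topological space. \citet{St} proved that a dismantlable poset has an element fixed by all automorphisms; see also \citet[Section~8.1]{Ba}. We need only the combination of these two results.

\begin{thm}[Larose--Z\'adori, Stong]\label{nu}
A finite connected poset with a near-unanimity rule has an element fixed by all its automorphisms.
\end{thm}

The next lemma collects standard facts about absorption; compare \citet[Proposition~2.4 and Lemma~2.5]{BK}. For rules $s$ and $t$ of arities $k$ and $l$, define the rule
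\[
(s*t)(x_{11},\dots,x_{kl})=s\bigl(t(x_{11},\dots,x_{1l}),\dots,t(x_{k1},\dots,x_{kl})\bigr).
\]

\begin{lem}\label{basic}
Let $B$ be an absorbing subset of a poset $Q$, with witness $t$.
\begin{enumerate}
\item[(i)] If $D$ is closed, so are $\up D$ and $\down D$. The sets $\up B$ and $\down B$ are absorbing.
\item[(ii)] For every rule $s$, both $s*t$ and $t*s$ are witnesses for $B$.
\item[(iii)] Let $D\subseteq B$ be nonempty and closed. If a rule $s$ sends into $D$ every tuple from $B$ with at most one entry outside $D$, then $D$ is absorbing in $Q$.
\item[(iv)] If $D$ is closed, connected, and meets $B$, then $B\cap D$ is connected.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If $x_i\ge d_i\in D$ for all $i$, then $f(x_1,\dots,x_k)\ge f(d_1,\dots,d_k)\in D$ for every rule $f$. If $x_i\ge b_i\in B$ for all $i\ne j$, then $t(x_1,\dots,x_l)\ge t(b_1,\dots,x_j,\dots,b_l)\in B$. The other assertions are dual.

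(ii) Suppose that at most one argument lies outside $B$. In $s*t$ all inner values lie in $B$, and in $t*s$ at most one does not. In both cases the result lies in $B$.

(iii) If at most one argument of $s*t$ lies outside $D$, then all inner values lie in $B$ and at most one lies outside $D$. Thus $s*t$ is a witness for $D$.

(iv) Let $a,b\in B\cap D$, and let $z$ move along a path from $a$ to $b$ in $D$. For each position $j$, the element $t(b,\dots,b,z,a,\dots,a)$, with $z$ in position $j$, moves along a path in $B\cap D$. Concatenating these paths joins $t(a,\dots,a)=a$ to $t(b,\dots,b)=b$.
\end{proof}

\begin{lem}\label{point}
In a connected Taylor poset $Q$, every absorbing set contains an absorbing point.
\end{lem}

\begin{proof}
It suffices to show that a minimal absorbing set $B$ is a singleton. By Lemma~\ref{basic}(iv) with $D=Q$, the set $B$ is connected. The restrictions to $B$ of the rules on $Q$ form a clone with a cyclic operation, and they preserve $R=\{(x,y)\in B^2\mid x\le y\}$. The bipartite graph of $R$ is connected because $R$ is reflexive and $B$ is connected. If $|B|>1$, then $R\ne B^2$ by antisymmetry. Theorem~\ref{quoted}(ii) then gives $D\subsetneq B$ that is absorbing for the restricted clone. By Lemma~\ref{basic}(iii), $D$ is absorbing in $Q$, contrary to minimality.
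\end{proof}

\section{An Exact Condition for Social Aggregation}\label{s3}

In this section, we prove the main theorem. An automorphism of a Taylor poset need not commute with any given cyclic rule, so we look for an object that does not depend on the choice of a rule. Let $M(Q)$ be the set of all absorbing points of $Q$. The conjugate of a rule by an automorphism is again a rule. Hence every automorphism of $Q$ preserves $M(Q)$.

\begin{prop}\label{retract}
Let $Q$ be a connected Taylor poset. There is an order-preserving retraction $r\colon Q\to M(Q)$. Moreover, $M(Q)$ is connected and has a near-unanimity rule.
\end{prop}

\begin{proof}
Write $M=M(Q)$. Since $Q$ itself is absorbing, $M$ is nonempty by Lemma~\ref{point}. Repeated use of Lemma~\ref{basic}(ii) gives a single rule $t$, of some arity $l\ge3$, that is a witness for every point of $M$.

Consider the order-preserving maps $Q\to Q$ that fix $M$ pointwise. The identity is one of them. Choose such a map $r$ for which $X=r^{-1}(M)$ is as large as possible, and suppose that there is some $x\in Q\setminus X$. Set
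\[
\mathcal E=\{h\colon Q\to Q\text{ order-preserving}\mid h|_X=r|_X\},
\qquad
B=\{h(x)\mid h\in\mathcal E\}.
\]
The set $B$ contains $r(x)$. By unanimity, a rule applied pointwise to members of $\mathcal E$ gives a member of $\mathcal E$. Thus $B$ is closed.

We claim that $t$ is a witness for $B$. Let $y_1,\dots,y_l\in Q$ with $y_i\in B$ for $i\ne j$. For $i\ne j$, choose $h_i\in\mathcal E$ with $h_i(x)=y_i$. Let $h_j$ be the constant map with value $y_j$. Then $h=t(h_1,\dots,h_l)$ is order-preserving. For $z\in X$ we have $r(z)\in M$, and so
\[
h(z)=t\bigl(r(z),\dots,r(z),y_j,r(z),\dots,r(z)\bigr)=r(z).
\]
Hence $h\in\mathcal E$, and $t(y_1,\dots,y_l)=h(x)\in B$. This proves the claim.

By Lemma~\ref{point}, $B$ meets $M$. So some $h\in\mathcal E$ maps $X\cup\{x\}$ into $M$. This map fixes $M$ pointwise because $M\subseteq X$, which contradicts the choice of $r$. Therefore $X=Q$, and $r$ is a retraction. Its image $M$ is connected, and the restriction of $r\circ t$ to $M^l$ is a near-unanimity rule on $M$.
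\end{proof}

\begin{thm}[Common fixed point]\label{fixed}
Every finite connected Taylor poset has an absorbing point that is fixed by all its automorphisms.
\end{thm}

\begin{proof}
Each automorphism of the poset $Q$ restricts to an automorphism of $M(Q)$. By Proposition~\ref{retract}, Theorem~\ref{nu} applies to $M(Q)$.
\end{proof}

Because the fixed point is absorbing, the order complex can be collapsed onto it equivariantly. The deletion of a single orbit below adapts the usual proof that a vertex with collapsible link can be collapsed away \citep{KSS}.

\begin{thm}\label{collapse}
If a group $G$ acts by automorphisms on a connected Taylor poset $Q$, then $\Delta(Q)$ is $G$-collapsible.
\end{thm}

\begin{proof}
We use induction on $|Q|$, for all groups at once. The case $|Q|=1$ is clear. Let $a$ be given by Theorem~\ref{fixed}. The sets
\[
\{a\}\subseteq\up\{a\}\subseteq\down\up\{a\}\subseteq\up\down\up\{a\}\subseteq\cdots
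\]
are $G$-invariant, and they are absorbing by Lemma~\ref{basic}(i). Since $Q$ is connected, they eventually equal $Q$. By duality, it suffices to $G$-collapse $\Delta(\up B)$ onto $\Delta(B)$ for an invariant absorbing set $B$. We remove one orbit at a time. Let $Y$ be invariant with $B\subsetneq Y\subseteq\up B$, and let $x$ be minimal in $Y\setminus B$. We show that $\Delta(Y)$ $G$-collapses onto $\Delta(Y\setminus Gx)$.

First, consider $L=\{y\in Y\mid y<x\}$. By the choice of $x$, we have $L=B\cap\down\{x\}\ne\varnothing$. The set $\down\{x\}$ is closed and connected, so $L$ is closed, and it is connected by Lemma~\ref{basic}(iv). Thus $L$ is a connected Taylor poset smaller than $Q$, and $G_x$ acts on it. By induction, $\Delta(L)$ $G_x$-collapses to a vertex $v$. Let $(\sigma_1,\tau_1),\dots,(\sigma_s,\tau_s)$ be the pairs that define the successive elementary collapses, and put $(\sigma_{s+1},\tau_{s+1})=(\varnothing,\{v\})$.

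Next, we lift this collapse. The chains of $Y$ through $x$ are the sets $\alpha\cup\{x\}\cup\beta$, where $\alpha$ is a chain in $L$ and $\beta$ is a chain in $\{y\in Y\mid y>x\}$. Either chain may be empty. Take $j=1,\dots,s+1$ in turn. For each $j$, run through all $\beta$ in order of decreasing size, and delete the $G$-orbit of the pair
\begin{equation}\label{pair}
\bigl(\sigma_j\cup\{x\}\cup\beta,\ \ \tau_j\cup\{x\}\cup\beta\bigr)
\end{equation}
unless it has already been deleted.

Finally, we check that these are elementary $G$-collapses. The orbit $Gx$ is an antichain. So, among the chains through $x$, each step deletes exactly the $G_x$-orbit of \eqref{pair}. Consequently, at the start of stage $j$, the remaining chains through $x$ are those whose part $\alpha$ survives the first $j-1$ collapses of $\Delta(L)$. Since $\sigma_j$ and $\tau_j$ have the same stabilizer in $G_x$, the two members of \eqref{pair} are always deleted together. When we reach \eqref{pair}, a remaining chain containing its first member has lower part $\sigma_j$ or $\tau_j$. Its upper part is $\beta$, because the larger upper parts have been treated. Hence the first member is a proper face only of the second. After stage $s+1$, exactly the chains that meet $Gx$ have been deleted.
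\end{proof}

We now apply the fixed point theorem to a poset built from rules.

\begin{thm}\label{main}
Let $P$ be a nonempty domain of weak preferences over a finite set, not containing total indifference, and let $m\ge2$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a unanimous, anonymous, and face-monotonic $F\colon P^m\to P$.
\item[(b)] Some connected component of $|\Delta(\R_m(P))|$ is invariant under $S_m$.
\item[(c)] Some $F\in\R_m(P)$ can be turned into $\pi F$, for every $\pi\in S_m$, by changing the outcome at one profile at a time without leaving $\R_m(P)$.
\end{enumerate}
If they hold, then $\Delta(C)$ is $G$-collapsible for every component $C$ of $P$ and every group $G$ of order automorphisms of $C$. In particular, $G$ fixes a preference in $C$, and its fixed set in $|\Delta(C)|$ is contractible.
\end{thm}

\begin{proof}
The component of an anonymous rule is invariant, so (a) implies (b).

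Call two rules \emph{adjacent} if they differ at exactly one profile. To deduce (c) from (b), it suffices to join any two rules $F<F'$ by a sequence of adjacent rules. Let $\mathbf A$ be a maximal profile at which they differ, and change the value of $F$ at $\mathbf A$ to $F'(\mathbf A)$. The new map is unanimous. It is order-preserving, since $F(\mathbf B)\le F(\mathbf A)\le F'(\mathbf A)$ for $\mathbf B<\mathbf A$, and $F(\mathbf B)=F'(\mathbf B)\ge F'(\mathbf A)$ for $\mathbf B>\mathbf A$. It still lies below $F'$, so repeating this step leads to $F'$.

Now let $F$ be as in (c). First, we show that $P$ is a Taylor poset. Suppose not, and take $B$, $q$, and $d$ from Theorem~\ref{quoted}(i). Choose $b_0,b_1\in B$ with $q(b_i)=i$. Since $q$ is onto, the index $d$ of a rule is unique. Suppose that $F_1,F_2\in\R_m(P)$ and $d(F_1)\ne d(F_2)$. Then $F_1$ and $F_2$ differ at the profile in which agent $d(F_1)$ reports $b_0$ and all others report $b_1$. They also differ when $b_0$ and $b_1$ are exchanged. Hence adjacent rules have the same index, and (c) gives $d(\pi F)=d(F)$ for all $\pi$. But $d(\pi F)=\pi(d(F))$, and some $\pi$ moves $d(F)$. This contradiction shows that $P$ has a cyclic rule $c$, say of arity $k$.

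Next, we construct a Taylor poset that records adjacency. A \emph{box} is a family $T=(T_{\mathbf A})_{\mathbf A\in P^m}$ of nonempty subsets of $P$ such that every selection, that is, every map sending each $\mathbf A$ into $T_{\mathbf A}$, is a rule. Boxes are a version of the multihomomorphisms used by \citet{MO}. We order them by inclusion in each coordinate. For boxes $T^1,\dots,T^k$, put
\[
c(T^1,\dots,T^k)_{\mathbf A}=c(T^1_{\mathbf A}\times\dots\times T^k_{\mathbf A}).
\]
Every selection of this family equals $c(F_1,\dots,F_k)$ for some selections $F_i$ of $T^i$, so the family is a box. Unanimity gives $T\le c(T,\dots,T)$. We call $T$ \emph{saturated} if equality holds. Iterating $T\mapsto c(T,\dots,T)$ produces the smallest saturated box $\overline T\ge T$. On the poset $\mathcal B$ of saturated boxes, the operation
\[
(T^1,\dots,T^k)\longmapsto\overline{c(T^1,\dots,T^k)}
\]
is order-preserving, unanimous, and cyclic. Hence each component of $\mathcal B$ is a connected Taylor poset.

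Third, we find an invariant box. The group $S_m$ acts on $\mathcal B$ through its action on profiles. We regard each rule as a saturated box of singletons, which is compatible with the two actions. If $F_1$ and $F_2$ are adjacent, then the family $T_{\mathbf A}=\{F_1(\mathbf A),F_2(\mathbf A)\}$ has only the selections $F_1$ and $F_2$. So $T$ is a box, and both rules lie below $\overline T$. By (c), the component of $F$ in $\mathcal B$ is therefore invariant under $S_m$. By Theorem~\ref{fixed}, it contains a box $T^*$ fixed by $S_m$. Enumerate $P$ in any way, and let $F^*(\mathbf A)$ be the first element of $T^*_{\mathbf A}$. Then $F^*$ is a rule because it is a selection. It is anonymous because $T^*_{\mathbf A}$ is unchanged when the agents are permuted. This proves (a).

Finally, if (a) holds, then every component of $P$ is a connected Taylor poset. The remaining assertions follow from Theorem~\ref{collapse} and Lemma~\ref{fixedsets}.
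\end{proof}

\begin{rem}
The equivalence of (a) and (c) used only that the rules form a clone of unanimous operations on a finite set. It therefore holds in every such clone. For example, it remains true if all rules are also required to satisfy the weak Pareto condition.
\end{rem}

Condition (b) extends to neutrality. If $G$ acts on $P$ by automorphisms, we call a rule \emph{$G$-neutral} if $F(gA_1,\dots,gA_m)=gF(A_1,\dots,A_m)$ for all $g\in G$ and all profiles. These are the fixed points of the conjugation action of $G$ on $\R_m(P)$, which commutes with the action of $S_m$.

\begin{prop}
Let $m\ge2$. A component of $\R_m(P)$ contains an anonymous $G$-neutral rule if and only if it is invariant under $S_m\times G$. In that case, the anonymous $G$-neutral rules in it form a poset with contractible realization.
\end{prop}

\begin{proof}
A component containing a fixed point is invariant. Conversely, if a component is invariant, then $P$ has a cyclic rule by Theorem~\ref{main}. Applying this rule pointwise makes $\R_m(P)$ a Taylor poset. Now apply Theorem~\ref{collapse} and Lemma~\ref{fixedsets} to the component and the group $S_m\times G$.
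\end{proof}

The fixed preference in Theorem~\ref{main} also gives an impossibility result whose hypotheses can be checked without computing a homotopy type.

\begin{cor}\label{transitive}
Let $P$ be a connected domain that is invariant under a transitive group of permutations of $\mathcal A$. Then $P$ has no anonymous rule for any $m\ge2$.
\end{cor}

\begin{proof}
Otherwise the group fixes a preference in $P$. The top indifference class of this preference is a nonempty, proper, invariant subset of $\mathcal A$, which contradicts transitivity.
\end{proof}

\begin{exmp}
Let $K$ be a simplicial complex, other than a full simplex, with vertex set $\mathcal A$. Let $P_K$ be the domain of all nonempty chains of nonempty simplices of $K$. Then $\Delta(P_K)$ is the second barycentric subdivision of $K$.

\citet{Lu} gives contractible complexes $K$ of this kind whose automorphism groups are transitive on the vertices. For these, $P_K$ satisfies Fang's condition and is excluded by Corollary~\ref{transitive}.

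\citet{FR} construct a triangulated ball $K$ on which the alternating group on five letters acts simplicially with no fixed point. By Theorem~\ref{main}, $P_K$ has no anonymous rule for any $m\ge2$. On the other hand, Theorem~\ref{sharp} below, with trivial $G$, gives a domain with a homeomorphic realization that has anonymous rules for all $m$. So no necessary condition on the space $|\Delta(P)|$ alone detects this obstruction.
\end{exmp}

\section{Cubical Domains and Sharpness}\label{s4}

In this section, we determine which spaces with a group action are realizations of connected domains with an anonymous rule. The domains that we construct come from unions of faces of a cube, and their rule is the coordinatewise minimum.

Let $E$ be a finite set. A subset of $[0,1]^E$ is \emph{cubical} if it is a union of closed faces. The \emph{support} of a point is the set of its nonzero coordinates. An action of $G$ on $E$ induces an action on $[0,1]^E$.

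\begin{prop}\label{cubical}
Let $K$ be a $G$-collapsible $G$-complex. There are a finite $G$-set $E$ and an invariant cubical set $X\subseteq[0,1]^E$, equivariantly homeomorphic to $|K|$, such that
\begin{enumerate}
\item[(i)] $X$ is closed under coordinatewise minimum;
\item[(ii)] the support of each point of $X$ meets each orbit of $E$ at most once.
\end{enumerate}
\end{prop}

Without a group action, cubical models of collapsible polyhedra go back to \citet{MT} and \citet{vdV}. We give an equivariant construction in Appendix~\ref{app}.

\begin{thm}\label{sharp}
Let a finite group $G$ act on a space $Y$. The following are equivalent.
\begin{enumerate}
\item[(a)] $Y$ is equivariantly homeomorphic to $|\Delta(P)|$, where $P$ is a connected domain on which $G$ acts by order automorphisms and which has an anonymous rule for some $m\ge2$.
\item[(b)] $Y$ is equivariantly homeomorphic to the realization of a finite $G$-collapsible $G$-complex.
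\item[(c)] $Y$ is equivariantly homeomorphic to $|\Delta(P)|$, where $P$ is a connected domain on which $G$ acts by permuting the alternatives and which has an anonymous $G$-neutral rule for every $m\ge2$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Theorem~\ref{main}. Assume (b), and take $X$ from Proposition~\ref{cubical}. We identify the faces contained in $X$ with their barycenters. The face poset is then $Q=X\cap\{0,\frac12,1\}^E$, where $u\le v$ means that $u_e=v_e$ whenever $v_e\in\{0,1\}$. Barycentric subdivision identifies $|\Delta(Q)|$ equivariantly with $X$. In particular, $Q$ is connected.

By (i), the coordinatewise minimum maps $Q^m$ to $Q$. It is unanimous, anonymous, and $G$-neutral. To see that it preserves order, let $u^i\le v^i$ for all $i$. If $\min_i v^i_e=0$, then some $u^i_e$ is $0$. If $\min_i v^i_e=1$, then every $u^i_e$ is $1$. Thus $\min_i u^i\le\min_i v^i$ in $Q$.

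It remains to represent $Q$ as a domain. Suppose that $u\le v$ and $gu\le v$. The supports of $u$ and $gu$ both lie in the support of $v$. By (ii), $g$ fixes each coordinate in the support of $u$, and so $gu=u$. Hence distinct elements below $v$ lie in distinct orbits.

List the orbits of $Q$ as $O_1,\dots,O_r$. Let $\mathcal A=Q\sqcup\{z\}$, where $G$ fixes $z$, and define
\[
U_u=O_1\cup\dots\cup O_{i-1}\cup\{u\}\quad(u\in O_i),
\qquad
A_v=\{U_u\mid u\le v\}\quad(v\in Q).
\]
The sets $U_u$ are distinct, nonempty, and proper. Two of them are nested whenever their indices lie in different orbits. So each $A_v$ is a nonempty chain, that is, a weak preference other than total indifference. We have $A_v\subseteq A_w$ exactly when $v\le w$, and $gA_v=A_{gv}$. Thus $P=\{A_v\mid v\in Q\}$ is a domain equivariantly isomorphic to $Q$, and (c) holds.
\end{proof}

\section{Aggregation on the Single-Peaked Domain}\label{s5}

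In this section, the alternatives are $1<2<\dots<n$. A weak preference is \emph{single-peaked} if its strict upper level sets are intervals. Let $V$ be the set of nonempty proper intervals, abbreviated so that $234$ stands for $\{2,3,4\}$. In the notation of Section~\ref{s2}, the single-peaked domain $P_{SP}$ consists of all nonempty chains in $V$. \citet{Fa} proved that $|\Delta(P_{SP})|$ is contractible for every $n\ge3$.

\begin{thm}\label{sp}
Let $n\ge3$ and $m\ge2$. A unanimous, anonymous, and face-monotonic $F\colon(P_{SP})^m\to P_{SP}$ exists if and only if $n=3$, or $n=4$ and $m$ is odd.
\end{thm}

We first reduce the problem to one about intervals. Write $u\sim v$ if $u\subseteq v$ or $v\subseteq u$. For $x,y\in V^m$, write $x\sim y$ if $x_i\sim y_i$ for every $i$.

\begin{lem}\label{reduce}
The domain $P_{SP}$ has an anonymous rule for $m$ agents if and only if there is a symmetric map $f\colon V^m\to V$ such that
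\begin{enumerate}
\item[(1)] $f(x)\in\{x_1,\dots,x_m\}$ whenever this set is a chain;
\item[(2)] $x\sim y$ implies $f(x)\sim f(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
Given an anonymous rule $F$, let $f(x)$ be the smallest member of the chain $F(\{x_1\},\dots,\{x_m\})$. This map is symmetric. If $A=\{x_1,\dots,x_m\}$ is a chain, then $f(x)\in F(A,\dots,A)=A$. If $x\sim y$, then $f(x)$ and $f(y)$ both belong to the chain $F(\{x_1,y_1\},\dots,\{x_m,y_m\})$.

Conversely, given $f$, put $F(A_1,\dots,A_m)=f(A_1\times\dots\times A_m)$. This is a nonempty chain by (2). The map $F$ is anonymous and order-preserving, and it is unanimous by (1).
\end{proof}

A \emph{square} is a sequence $(u_0,u_1,u_2,u_3)$ in $V$ with $u_i\sim u_{i+1}$ and $u_i\not\sim u_{i+2}$, where indices are taken modulo $4$. A square forces majority voting along its sides.

\begin{lem}\label{square}
Let $f$ be as in Lemma~\ref{reduce}, and let $(u_0,u_1,u_2,u_3)$ be a square. Then $m$ is odd, and on each set $\{u_i,u_{i+1}\}^m$ the map $f$ returns the more frequent entry.
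\end{lem}

\begin{proof}
Write $u^k$ for $k$ copies of $u$, and let
\[
W_i=\{k\in\{0,\dots,m\}\mid f(u_i^k,u_{i+1}^{m-k})=u_i\}.
\]
By (1), the value is $u_{i+1}$ when $k\notin W_i$. For $k\le l\le m$ we have $(u_i^k,u_{i+1}^{m-k})\sim(u_{i+1}^l,u_{i+2}^{m-l})$. Since $u_i\not\sim u_{i+2}$, condition (2) shows that $k\in W_i$ implies $l\in W_{i+1}$. Going around the square, we see that all $W_i$ equal a single upward closed set $W$.

We also have $(u_0^k,u_1^{m-k})\sim(u_3^k,u_2^{m-k})$. The values of $f$ at these tuples must be $u_0$ and $u_3$, or else $u_1$ and $u_2$. By the symmetry of $f$, this says that $k\in W$ if and only if $m-k\notin W$. So $m$ is odd, and upward closure gives $W=\{k\mid k>m/2\}$.
\end{proof}

\begin{prop}\label{four}
If $n=4$ and $m$ is odd, then a map $f$ as in Lemma~\ref{reduce} exists.
\end{prop}

\begin{proof}
Here $V=N\cup N'\cup\{23\}$, where $N=\{1,12,2,123\}$ and $N'=\{4,34,3,234\}$. Define
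\[
C_2=\{1,12,2\},\quad C_{123}=\{1,12,123\},\quad C_3=\{4,34,3\},\quad C_{234}=\{4,34,234\}.
\]
Let $S(x)$ be the set of entries of $x\in V^m$. Call $v\in\{2,123,3,234\}$ \emph{eligible} at $x$ if $v\in S(x)$ and more than half of the entries of $x$ lie in $C_v$. Define $f(x)$ by the first case that applies:
\[
f(x)=
\begin{cases}
v & \text{if } S(x)=\{v\},\\
12 & \text{if } S(x)=\{1,12\},\\
34 & \text{if } S(x)=\{4,34\},\\
\text{the first eligible one of } 2,123,3,234 & \text{if there is one and } 23\notin S(x),\\
23 & \text{otherwise.}
\end{cases}
\]
This map is symmetric, and whenever its value lies in $\{2,123,3,234\}$, that value is eligible.

First, we show that $f(x)\in S(x)$ whenever $S(x)\subseteq N$. This is clear if $S(x)\subseteq\{1,12\}$. Otherwise write $\{2,123\}=\{v,w\}$, where $v$ occurs at least as often as $w$. Then $v$ occurs, and $w$ occurs fewer than $m/2$ times because $m$ is odd. Since $C_v=N\setminus\{w\}$, the interval $v$ is eligible. So the last case does not apply, and $f(x)\in S(x)$. The same argument works for $N'$.

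Next, we verify (1). If $23\in S(x)$, then $f(x)=23$. A chain that omits $23$ is contained in $N$, $N'$, $\{3,123\}$, or $\{2,234\}$. We have just treated the first two cases. In the other two the more frequent entry is eligible, so again $f(x)\in S(x)$.

Finally, we verify (2). Let $x\sim y$. If $f(x)=1$, then $S(x)=\{1\}$, so $S(y)\subseteq\{1,12,123\}$ and $f(y)\sim1$. If $f(x)=12$, then $S(x)\subseteq\{1,12\}$, so $S(y)\subseteq N$ and $f(y)\sim12$. The values $4$ and $34$ are handled in the same way, and we may exchange $x$ and $y$. Among the remaining five values, the only pairs that are not nested are $\{2,3\}$ and $\{123,234\}$. Suppose that $f(x)=v$ and $f(y)=w$ form such a pair. Two majorities intersect, so eligibility gives an index $i$ with $x_i\in C_v$ and $y_i\in C_w$. But no member of $C_2$ is nested with a member of $C_3$, and no member of $C_{123}$ is nested with a member of $C_{234}$. This contradicts $x\sim y$.
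\end{proof}

\begin{proof}[Proof of Theorem~\ref{sp}]
For $n=3$ and every $m\ge2$, a median rule is constructed in \citet[Section~5]{Fa}. For $n\ge4$, the sequence $(2,123,3,234)$ is a square, so Lemmas~\ref{reduce} and~\ref{square} exclude even $m$. Together with Proposition~\ref{four}, this settles $n=4$.

Let $n\ge5$ and $m=2k+1\ge3$, and suppose that $f$ is as in Lemma~\ref{reduce}. Now $(2,1234,3,2345)$ is also a square. Split the agents into groups of sizes $1$, $k$, and $k$, and consider four tuples that are constant on each group:
\[
\begin{array}{c|ccc|c}
 & 1\text{ agent} & k\text{ agents} & k\text{ agents} & \text{value of } f\\ \hline
x & 2 & 234 & 1234 & \\
y & 234 & 3 & 3 & 3\\
y' & 123 & 2 & 123 & 123\\
y'' & 2345 & 2345 & 2 & 2345
\end{array}
\]
The three listed values follow from Lemma~\ref{square}. We have $x\sim y$, $x\sim y'$, and $x\sim y''$. By (2), $f(x)$ is nested with each of $3$, $123$, and $2345$. By (1), $f(x)$ is one of $2$, $234$, and $1234$. This is impossible, since $2\not\sim3$, $234\not\sim123$, and $1234\not\sim2345$.
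\end{proof}

\appendix
\section{Proof of Proposition \ref{cubical}}\label{app}

Reversing an elementary collapse amounts, up to homeomorphism, to attaching a cylinder along one end. We first give a cubical model for such a cylinder.

Let $\Lambda\subseteq[0,1]^E$ be cubical, and let $\mathcal F$ be the poset of nonempty faces of the cube contained in $\Lambda$. Define
\[
Z(\Lambda)=\{(x,y)\in\Lambda\times[0,1]^{\mathcal F}\mid
\text{the support of $y$ is a chain of faces that all contain $x$}\}.
\]
This set is cubical, being the union of the faces $D_0\times[0,1]^{\{D_0,\dots,D_k\}}$ over all chains $D_0<\dots<D_k$ in $\mathcal F$. Here and below, coordinates that are not mentioned are zero.

\begin{lem}\label{cylinder}
There is a homeomorphism $\phi\colon Z(\Lambda)\to\Lambda\times[0,1]$ with $\phi(x,0)=(x,0)$, under which $\Lambda\times\{1\}$ has a cubical preimage, as does $\Lambda'\times[0,1]$ for every cubical $\Lambda'\subseteq\Lambda$.
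\end{lem}

\begin{proof}
Let $b_D$ be the barycenter of $D\in\mathcal F$. For $y\ne0$, put $s=\frac12\max_D y_D$ and $\lambda=y/\sum_D y_D$, and define
\[
\phi(x,y)=\Bigl((1-s)x+s\sum_D\lambda_Db_D,\ \ 2s\Bigr).
\]
The first coordinate lies in the largest face in the support of $y$, and hence in $\Lambda$. Setting $\phi(x,0)=(x,0)$ gives a continuous map that is bijective at level $0$.

Fix $s\in(0,\frac12]$, so that $y$ and $\lambda$ determine each other. By barycentric subdivision, each $x\in\Lambda$ is uniquely $\sum_D\nu_Db_D$ for a probability vector $\nu$ supported on a chain. The largest member of that chain is the smallest face containing $x$. The points of $Z(\Lambda)$ with the given $s$ therefore correspond to the pairs $(\nu,\lambda)$ of probability vectors supported on chains such that every face in the support of $\nu$ is contained in every face in the support of $\lambda$. The image of such a point has the barycentric vector $\mu=(1-s)\nu+s\lambda$. Every probability vector $\mu$ supported on a chain has exactly one decomposition of this form: $(1-s)\nu$ consists of the first $1-s$ units of its mass, counted from the smallest face upward. So $\phi$ is bijective, and it is a homeomorphism by compactness.

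The preimage of $\Lambda\times\{1\}$ is cut out of $Z(\Lambda)$ by $\max_D y_D=1$, so it is cubical. The argument above, applied to $\Lambda'$, shows that $\phi$ maps the cubical set $Z(\Lambda')$ onto $\Lambda'\times[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cubical}]
We use induction on the number of elementary $G$-collapses, and require in addition that each closed simplex of $K$ correspond to a cubical set. For a single vertex, take $E=\varnothing$.

Suppose that the first collapse deletes the orbit of $(\sigma,\tau)$ and leaves $K'$. By induction, identify $|K'|$ with a cubical set $X'\subseteq[0,1]^{E'}$ having the required properties. We write $|\sigma|$ and $|\tau|$ for the closed simplices. Put $H=G_\sigma=G_\tau$, and let $\Lambda$ be the union of the closed proper faces of $\tau$ other than $\sigma$. If $g\sigma\subset\tau$, then $g\tau=\tau$ and hence $g\sigma=\sigma$. So none of these faces is deleted, and $|\tau|\cap|K'|=\Lambda$. The set $\Lambda$ and the boundary $\partial\Lambda=\partial|\sigma|$ are cubical in $X'$, and $H$ fixes them pointwise.

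Let $\mathcal F$ be the poset of nonempty cube faces in $\Lambda$, and set
\[
E=E'\sqcup\bigl((G/H)\times\mathcal F\bigr),
\]
where $G$ acts on the new coordinates through the factor $G/H$. Place $Z=Z(\Lambda)$ in $[0,1]^E$ using the coordinates $E'\sqcup(\{H\}\times\mathcal F)$. Then $H$ fixes $Z$ pointwise. Define the invariant cubical set
\[
X=X'\cup\bigcup_{gH\in G/H}gZ.
\]
We have $gZ\cap X'=g\Lambda$, and translates belonging to distinct cosets meet only inside $X'$. The simplices $g|\tau|$ are attached to $|K'|$ in the same pattern.

The balls $\Lambda$ and $|\sigma|$ have a common boundary and together form the boundary of $|\tau|$. Hence there is a homeomorphism $|\tau|\to\Lambda\times[0,1]$ that sends each $x\in\Lambda$ to $(x,0)$ and sends $|\sigma|$ onto $(\partial\Lambda\times[0,1])\cup(\Lambda\times\{1\})$. Composing with $\phi^{-1}$ gives a homeomorphism $|\tau|\to Z$ that is the identity on $\Lambda$. By Lemma~\ref{cylinder}, it carries $|\sigma|$ onto a cubical set. Since $H$ acts trivially on both sides, its translates are well defined. They glue with the identity of $X'$ to an equivariant homeomorphism $|K|\to X$, under which all closed simplices are cubical.

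To verify (i), take $(x,y),(x',y')\in X$, where $x,x'\in X'$ and $y,y'$ are the new coordinates. By induction, $\min(x,x')\in X'$, which suffices if $\min(y,y')=0$. Otherwise both points lie in the same translate of $Z$, which we may take to be $Z$ itself. The support of $\min(y,y')$ is then a nonempty chain of faces that contain both $x$ and $x'$. These faces also contain $\min(x,x')$, so the minimum lies in $Z$.

Finally, (ii) holds for the orbits in $E'$ by induction. It holds for each new orbit $(G/H)\times\{D\}$ because the nonzero new coordinates of a point of $X$ all belong to one coset.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barmak(2011)]{Ba}
Barmak JA (2011) Algebraic Topology of Finite Topological Spaces and Applications. Lecture Notes in Mathematics 2032, Springer.

\bibitem[Barto et~al.(2024)]{BBBKZ}
Barto L, Brady Z, Bulatov A, Kozik M, Zhuk D (2024) Unifying the three algebraic approaches to the CSP via minimal Taylor algebras. TheoretiCS 3, Article 14.

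\bibitem[Barto and Kozik(2012)]{BK}
Barto L, Kozik M (2012) Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. Logical Methods in Computer Science 8(1). arXiv:1201.0557.

\bibitem[Bulatov and Jeavons(2001)]{BJ}
Bulatov A, Jeavons P (2001) Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, Technische Universit\"at Dresden.

\bibitem[Chichilnisky(1980)]{Ch}
Chichilnisky G (1980) Social choice and the topology of spaces of preferences. Advances in Mathematics 37:165--176.

\bibitem[Chichilnisky and Heal(1983)]{CH}
Chichilnisky G, Heal G (1983) Necessary and sufficient conditions for a resolution of the social choice paradox. Journal of Economic Theory 31:68--87.

\bibitem[Fang(2026)]{Fa}
Fang S (2026) A topological condition for aggregation on weak preference domains. arXiv:2609.35866.

\bibitem[Floyd and Richardson(1959)]{FR}
Floyd EE, Richardson RW (1959) An action of a finite group on an $n$-cell without stationary points. Bulletin of the American Mathematical Society 65:73--76.

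\bibitem[Kahn et~al.(1984)]{KSS}
Kahn J, Saks M, Sturtevant D (1984) A topological approach to evasiveness. Combinatorica 4:297--306.

\bibitem[Larose and Z\'adori(1997)]{LZ97}
Larose B, Z\'adori L (1997) Algebraic properties and dismantlability of finite posets. Discrete Mathematics 163:89--99.

\bibitem[Larose and Z\'adori(2005)]{LZ05}
Larose B, Z\'adori L (2005) Finite posets and topological spaces in locally finite varieties. Algebra Universalis 52:119--136.

\bibitem[Lutz(2002)]{Lu}
Lutz FH (2002) Examples of $\mathbb Z$-acyclic and contractible vertex-homogeneous simplicial complexes. Discrete and Computational Geometry 27:137--154.

\bibitem[Mai and Tang(1983)]{MT}
Mai JH, Tang Y (1983) An injective metrization for collapsible polyhedra. Proceedings of the American Mathematical Society 88:333--337.

\bibitem[Meyer(2024)]{Me}
Meyer S (2024) A dichotomy for finite abstract simplicial complexes. arXiv:2408.08199.

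\bibitem[Meyer and Opr\v{s}al(2024)]{MO}
Meyer S, Opr\v{s}al J (2024) A topological proof of the Hell--Ne\v{s}et\v{r}il dichotomy. arXiv:2409.12627.

\bibitem[Stong(1984)]{St}
Stong RE (1984) Group actions on finite spaces. Discrete Mathematics 49:95--100.

\bibitem[Taylor(1977)]{Ta}
Taylor W (1977) Varieties obeying homotopy laws. Canadian Journal of Mathematics 29:498--527.

\bibitem[van de Vel(1998)]{vdV}
van de Vel M (1998) Collapsible polyhedra and median spaces. Proceedings of the American Mathematical Society 126:2811--2818.

\bibitem[Weinberger(2004)]{We}
Weinberger S (2004) On the topological social choice model. Journal of Economic Theory 115:377--384.

\end{thebibliography}
\end{document}
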